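# Testing the optimality of sparse approximations beyond the square-root bottleneck

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gribonval, Figueras i Ventura and Vandergheynst showed that an $M$-term approximation with a small residual is nearly optimal for all admissible sparsity measures at once, including $\ell^0$ and the nonconvex $\ell^\tau$ measures. For $p$ atoms of coherence $\mu$, their guarantee reaches $M\approx1/\mu$. We extend it to $M\approx1/(\mu^2\log^2p)$ in every dictionary, for all but a very small fraction of the supports, with arbitrary coefficients and any sufficiently small residual. Exceptional supports are unavoidable, and the range is optimal up to the logarithms. For $0<\tau<1$ we also give a deterministic polynomial-time test of $\ell^\tau$ near optimality. In tight frames it applies to most supports up to $M\approx\mu^{-4/(4-\tau)}$, up to logarithms. The main tool is a subexponential bound on the number of supports of sparse null vectors.

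## 1. INTRODUCTION

Sparse approximation in a redundant dictionary is usually done by algorithms with no guarantee of global optimality. Gribonval, Figueras i Ventura and Vandergheynst [1] proposed to examine the output instead. They proved that if the residual is small, then every representation that is at least as accurate and at least as sparse lies close to the computed one. Sparsity may be measured by any admissible measure in the sense of Gribonval and Nielsen [2].

The hypotheses of [1] involve all supports of a given size. So do later stability results for nonconvex measures, based on the spark [3], restricted isometries [4] or restricted invertibility [5], and the optimality certificates of [6]. Such hypotheses hold at large sparsity for random dictionaries, and up to $N^{2/3-o(1)}$ in dimension $N$ for recent explicit ones [7]. For the Dirac–Fourier dictionary, a basic example in [1], they can already fail at $M=\sqrt N$. This is the square-root bottleneck.

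The usual way past it is to discard a few supports. Candès and Romberg [8] and Tropp [9, 10] obtained the results closest to ours: on most supports, *almost every* coefficient vector is the unique $\ell^0$-sparsest *exact* representation of its signal. For tight frames these results allow larger coherence and sparsity than ours, but they give no error bound in the presence of a residual. Other results on random supports, such as [11, 12], concern the convex $\ell^1$ measure. Our contribution differs in the following ways.

- We treat all admissible measures simultaneously, including $\ell^0$. On a fixed support this does not follow from the $\ell^1$ case (Section 2.4).
- Coefficients and residuals may be chosen adversarially once the support is known. To our knowledge, even the noiseless $\ell^0$ statement is new.
- The main theorem assumes only a bound on the coherence, and its constants are absolute.
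- For $\ell^\tau$ with $\tau>0$, we pass the bottleneck with a condition that can be computed from the observed support.

**Reading guide.** Section 2 contains the statements. Section 3 reduces them to one inequality, which is proved in Section 5 from the counting result of Section 4. Section 6 completes the proofs and discusses sharpness.

## 2. MAIN CONCEPTS AND RESULTS

Let $\Phi$ consist of $p\ge3$ unit atoms $\mathbf g_j$ in a real or complex Hilbert space of dimension $N$, with norm $\|\cdot\|$. Put $G=\Phi^*\Phi$, $L=\log p$ and
$$\mu=\max\Big\{p^{-1/2},\ \max_{j\ne l}|\langle\mathbf g_j,\mathbf g_l\rangle|\Big\}.$$
By the Welch bound, $\mu$ is the usual coherence when $p\ge2N$, and $\mu^2\ge1/(2N)$ in all cases. For an index set $S$, we write $\Phi_S$ for the subdictionary, $G_S$ for its Gram matrix, $V_S$ for its span and $P_S$ for the orthogonal projector onto $V_S$.

A function $f:[0,\infty)\to[0,\infty)$ is **admissible** if it is nondecreasing and not identically zero, $f(0)=0$, and $f(t)/t$ is nonincreasing. We set $\|x\|_f=\sum_jf(|x_j|)$. Given a decomposition $\mathbf y=\Phi x+\mathbf e$, we call $x'$ an **$f$-competitor** if
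$$\|\mathbf y-\Phi x'\|\le\|\mathbf e\|\quad\text{and}\quad\|x'\|_f\le\|x\|_f.\tag{1}$$
A **competitor** is an $f$-competitor for some admissible $f$. Throughout, $x\neq0$ and $a$ is the smallest modulus of a nonzero entry of $x$.

### 2.1. Main theorem in a Hilbert space

Let $|\mathbf e|_K$ be the Euclidean norm of the $K$ largest correlations $|\langle\mathbf e,\mathbf g_j\rangle|$. Theorem 2 of [1] states that every competitor satisfies
$$\|x'-x\|_\infty\le\frac{2(|\mathbf e|_1+|\mathbf e|_M)}{\kappa},\quad\|x'-x\|_2\le\frac{4\sqrt{1+M}\,|\mathbf e|_M}{\kappa},\quad\|\Phi(x'-x)\|\le\frac{4|\mathbf e|_M}{\sqrt\kappa},\tag{2}$$
where $M=\|x\|_0$ and $\kappa$ depends on $\Phi$ and $M$. It requires a condition on the dictionary, which coherence guarantees for $M<(1+1/\mu)/2$.

We measure the residual by
$$r(\mathbf e)=\min\big\{\|\mathbf e\|,\ \sqrt{M/J}\,|\mathbf e|_J\big\},\qquad J=\min\{M,\lfloor1/\mu\rfloor\}.\tag{3}$$
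Thus $r(\mathbf e)\le\sqrt M|\mathbf e|_1$ always, and $r(\mathbf e)\le|\mathbf e|_M$ when $M\le1/\mu$.

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that*
$$1\le M\le\frac{c_0}{\mu^2\log^2p}.\tag{4}$$
*There is a family $\mathcal T_M$ of $M$-element sets, depending only on $\Phi$ and $M$ and omitting at most a fraction $\exp(-\mu^{-3/4})$ of these sets, for which the following holds. If $\mathbf y=\Phi x+\mathbf e$, the support of $x$ is contained in a member of $\mathcal T_M$, and*
$$\mu\sqrt M\,\|\mathbf e\|\le a/C_0,\tag{5}$$
*then every competitor $x'$ satisfies*
$$\|x'-x\|_\infty\le C_0\,r(\mathbf e),\tag{6}$$
$$\|x'-x\|_2\le C_0\sqrt{1+M\mu}\;r(\mathbf e),\tag{7}$$
$$\|\Phi x'-\Phi x\|\le C_0\,r(\mathbf e).\tag{8}$$
*If $M\le1/(8\mu)$, then (6)–(8) hold whenever $\|x\|_0\le M$, without (4) or (5).*

We call the members of $\mathcal T_M$ **typical**.

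**Corollary 1 (Test of strong optimality).** *In Theorem 1, assume also that $r(\mathbf e)<a/(2C_0)$. Then every competitor satisfies*
$$\{j:|x'_j|>a/2\}=\operatorname{supp}x.$$
*The best $\|x\|_0$-term approximation of $\mathbf y$ is unique and equals $P_{\operatorname{supp}x}\mathbf y$.*

Indeed, (6) gives $\|x'-x\|_\infty<a/2$. A best $\|x\|_0$-term approximation is an $\ell^0$-competitor, so its support contains $\operatorname{supp}x$ and is no larger.

### 2.2. What the theorem says

For $M\le1/(8\mu)$ we recover (2) up to absolute constants, without the factor $\sqrt{1+M}$. This part is elementary. The substance of the theorem is the range (4). When $\mu\asymp N^{-1/2}$, it raises the number of terms from order $\sqrt N$ to order $N/\log^2p$.

Condition (5) is necessary up to its constant (Section 6.4). In a tight frame, $|\mathbf e|_J^2\ge J\|\mathbf e\|^2/N$, so $\mu\sqrt M\|\mathbf e\|\le\mu\sqrt N\,r(\mathbf e)$. For tight frames with $\mu\asymp N^{-1/2}$, the test therefore consists, as in [1], of one comparison between the residual and the smallest coefficient.

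Taking $\mathbf e=0$, every vector on a typical support is the unique sparsest representation of its signal, for every admissible measure.

### 2.3. Explicit tests of optimality

The conditions on the residual are directly computable. We do not know how to decide efficiently whether an arbitrary support is typical, and we give two substitutes. The first uses a signal model and the Dantzig selector [13].

**Proposition 1.** *Assume (4). Let $\mathbf y=\Phi x^0+\mathbf w$, where $x^0$ is supported in $S\in\mathcal T_M$ and $|\mathbf w|_1\le\sigma$. Let $\hat x$ minimize $\|z\|_1$ subject to $|\mathbf y-\Phi z|_1\le\sigma$. Then $\|\hat x-x^0\|_\infty\le C_0(1+M\mu)\sigma$. In particular,*
$$\hat S:=\{j:|\hat x_j|>C_0(1+M\mu)\sigma\}\subset S.$$

Suppose that $S$ is drawn uniformly and that $x^0,\mathbf w$ are then chosen arbitrarily as above. Accept the output $x$ of any algorithm if $\operatorname{supp}x\subset\hat S$, (5) holds, and $r(\mathbf e)<a/(2C_0)$. This test requires one convex program. The probability that it accepts any $x$ violating the conclusion of Corollary 1 is at most $\exp(-\mu^{-3/4})$.

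The second substitute needs no model. Define the computable quantity
$$\nu(S)=\max_{j,l\notin S,\ j\ne l}|\langle\Phi_S^*\mathbf g_j,\Phi_S^*\mathbf g_l\rangle|.$$

**Theorem 2.** *Let $0<\tau\le1$, $S=\operatorname{supp}x$ and $M=|S|\ge1/\mu$. Assume (5) and*
$$\|G_S-I\|\le\frac12,\qquad\Big(M\mu^2+\frac{\nu(S)}\mu\Big)(16M\mu)^{2/\tau-1}\le\frac1{16}.\tag{9}$$
*Then (6)–(8) hold for every $\ell^\tau$-competitor.*

**Proposition 2.** *Let $\Phi$ be a tight frame. If (4) holds and $M\le\mu^{-4/(4-\tau)}/(150L^{1/3})$, then (9) holds for all but a fraction $2/p$ of the $M$-element sets.*

### 2.4. Examples

**Unions of incoherent bases.** For a union of two or more mutually unbiased bases of $\mathbb C^N$, we have $\mu=N^{-1/2}$ and $L\asymp\log N$. The orders of magnitude are as follows.

| Result | Measures | Supports | Number of terms |
|---|---|---|---|
| [1] | all admissible | all | $\sqrt N$ |
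| Theorem 2 | $\ell^\tau$ | most, checked by (9) | $N^{2/(4-\tau)}/\log^{1/3}N$ |
| Theorem 1 | all admissible | most | $N/\log^2N$ |

**Why $\ell^1$ recovery is not enough.** Let $\mathbf g_0,\dots,\mathbf g_b$ be the vertices of a regular simplex, with sum zero and inner products $-1/b$. Let $S$ index $M>b+1$ further orthonormal atoms, orthogonal to the simplex, and put $\mathbf y=\sum_{j\in S}\mathbf g_j$. Replace $\mathbf g_0$ by the normalization of $\mathbf g_0+t\mathbf y$, with $t>0$ arbitrarily small.

The atoms of $S$ are almost orthogonal to all the others, so $\ell^1$ minimization recovers every vector on $S$ [14]. Yet $\mathbf y$ now has a representation with only $b+1$ atoms, with coefficients of order $1/t$. A proof for $\ell^0$ must therefore control competitors whose coefficients are arbitrarily large.

## 3. CORE ELEMENTS OF THE PROOFS

For a coefficient vector $h$, usually $x'-x$, write $\Delta=\|\Phi h\|$. The entries of $G-I$ have modulus at most $\mu$, so
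$$\|h\|_2\le\Delta+\sqrt\mu\,\|h\|_1,\qquad\|h\|_\infty\le\|Gh\|_\infty+\mu\|h\|_1\le\Delta+\mu\|h\|_1.\tag{10}$$
For $\theta>0$ define the capped measure
$$\|h\|_{[\theta]}=\sum_j\min\{|h_j|,\theta\}.$$
The first lemma, proved in Appendix A, reduces all admissible measures to these.

**Lemma 1.** *If $\operatorname{supp}x\subset S$, $f$ is admissible and $\|x+h\|_f\le\|x\|_f$, then*
$$\sum_{j\notin S}f(|h_j|)\le\sum_{j\in S}\min\Big\{f(|h_j|),\frac{f(a)}a|h_j|\Big\}.\tag{11}$$
*Moreover, $\|h\|_{[\theta]}\le3\|h_S\|_{[\theta]}$ for some $\theta\ge a$.*

**Lemma 2.** *Let $M\mu^2\le1$ and $\|\mathbf e-\Phi h\|\le\|\mathbf e\|$. If $C_0$ is large enough, then (6)–(8) for $x'=x+h$ follow from*
$$\|h\|_1\le340\sqrt M\,\Delta.\tag{12}$$
*If $M>1/(8\mu)$ and (5) holds, then (12) in turn follows from*
$$\|h\|_{[\theta]}\le168\sqrt M\,\Delta\quad\text{for some }\theta\ge a.\tag{13}$$

*Proof.* We have $\Delta\le2\|\mathbf e\|$ and $\Delta^2\le2|\langle\Phi^*\mathbf e,h\rangle|$. By (10) and (12),
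$$\|h\|_\infty\le341\Delta,\qquad\|h\|_2\le(1+340\sqrt{M\mu})\Delta\le341\sqrt{M/J}\,\Delta.$$
Separating the $J$ largest entries of $\Phi^*\mathbf e$ from the others gives
$$\Delta^2\le2|\mathbf e|_J\big(\|h\|_2+\|h\|_1/\sqrt J\big)\le1362\sqrt{M/J}\,|\mathbf e|_J\,\Delta.$$
Hence $\Delta\le1362\,r(\mathbf e)$, and (6)–(8) follow.

For the second claim let $A=\{j:|h_j|>\theta\}$. By (13) and (5),
$$|A|\le336\sqrt M\|\mathbf e\|/a\le1/(4\mu)\le2M.$$
Using (10),
$$\|h\|_1\le\|h\|_{[\theta]}+\sqrt{|A|}\,\|h\|_2\le(168+\sqrt2)\sqrt M\,\Delta+\tfrac12\|h\|_1,$$
which gives (12). ∎

## 4. COUNTING THE SUPPORTS OF NEAR-NULL VECTORS

For an integer $k\ge1$ put $\epsilon_k=(k\mu^2L^2)^{1/4}$.

**Proposition 3.** *There are absolute constants $\epsilon_0,C_1>0$ such that, whenever $\epsilon_k\le\epsilon_0$, there is a family $\mathcal U_k$ of sets of size at most $k$, with $|\mathcal U_k|\le\exp(C_1\epsilon_kk)$, that has the following property. If*
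$$\|z\|_0\le k,\qquad\|\Phi z\|^2\le k,\qquad\|Gz\|_\infty\le1/8,\tag{14}$$
*then some $U\in\mathcal U_k$ satisfies $\{j:|z_j|\ge1\}\subset U\subset\operatorname{supp}z$. For $k\le1/(2\mu)$ one can take $\mathcal U_k=\{\emptyset\}$.*

There is no upper bound on the entries of $z$. In particular, by rescaling, the $k$-sparse null vectors of $\Phi$ have at most $\exp(C_1\epsilon_kk)$ distinct supports.

We reconstruct $U$ from a short record, in the spirit of the container method [15]. We use Maurey's random sampling [16] and the dual Sudakov inequality of Pajor and Tomczak-Jaegermann [17, Section 3.3]. The latter says that, for a seminorm $\|\cdot\|_*$ on a finite-dimensional real Euclidean space with standard Gaussian vector $\gamma$, the Euclidean ball of radius $\rho$ has a $t$-net for $\|\cdot\|_*$ of size at most
$$\exp\big(C\rho^2(\mathbb E\|\gamma\|_*)^2/t^2\big).$$
Here and below, $C$ denotes an absolute constant that may vary.

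We first show that few atoms are close to the span of $k$ others, however ill-conditioned those are. The use of the Frobenius norm is related to the rank estimate in [10, Lemma 8].

**Lemma 3.** *If $|T|\le k$ and $\eta\ge8k\mu^2$, then $B=\{j\notin T:\|P_T\mathbf g_j\|^2\ge\eta\}$ has at most $8k^2\mu^2/\eta$ elements.*

*Proof.* Write $P_T=P'+P''$, where $P'$ and $P''$ are the spectral projectors of $\Phi_T\Phi_T^*$ for $(0,1/2)$ and $[1/2,\infty)$. Since $\|G_T-I\|_F^2\le k^2\mu^2$, the rank $d$ of $P'$ is at most $4k^2\mu^2$. For $j\notin T$,
$$\|P''\mathbf g_j\|^2\le2\|\Phi_T^*\mathbf g_j\|_2^2\le2k\mu^2.$$
The trace of $P'\Phi_B\Phi_B^*$ is at most the sum of the $d$ largest eigenvalues of $\Phi_B\Phi_B^*$. Hence
$$\sum_{j\in B}\|P'\mathbf g_j\|^2\le d+\sqrt d\,\|G_B-I\|_F\le4k^2\mu^2+2k\mu^2|B|.$$
Together these give $(\eta-4k\mu^2)|B|\le4k^2\mu^2$. ∎

*Proof of Proposition 3.* If $k\mu\le1/2$, then (10) and (14) give $\|z\|_\infty\le1/4$, and $U=\emptyset$ works. Assume $k\mu>1/2$, and set
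$$\epsilon=\epsilon_k,\qquad q=\epsilon/L,\qquad\eta=q^2.$$
Then $k\le p$, $k\mu^2=\epsilon^2\eta$ and $\mu<2\epsilon^4/L^2$. Fix $z$ satisfying (14), and let $T$ be its support. For small $\epsilon_0$, the set $B$ of Lemma 3 satisfies $|B|\le8\epsilon^2k\le k$.

**Step 1: one sample for all scales.** Let $\xi_j$ be independent Bernoulli variables of mean $q$, and put $R=\{j\in T:\xi_j=1\}$. For $s=1,2,4,\dots$, let $z^s$ be the restriction of $z$ to $\{j:|z_j|<2s\}$. Define
$$w^s_j=(1-\xi_j/q)z^s_j,\qquad\mathbf v_s=\Phi(w^s-z)/s.$$

Each coordinate of $(G-I)w^s/s$ is a sum of independent centered terms. Their moduli are at most $2\mu/q\le4\epsilon^3/L$, and their total variance is at most $4k\mu^2/q=4\epsilon^3/L$. For small $\epsilon_0$, Bernstein's inequality, applied to real and imaginary parts, shows that the coordinate exceeds $1/8$ in modulus with probability at most $4p^{-4}$.

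There are at most $k$ distinct nonzero vectors $z^s$, and for each it suffices to consider the smallest corresponding $s$. Thus, except with probability $4/p^2<1/2$,
$$\|(G-I)w^s\|_\infty\le s/8\quad\text{for all }s.\tag{15}$$
Also $\mathbb E|R|\le qk$ and
$$\mathbb E\sum_s\frac{\|\Phi w^s\|^2}{s^2}\le\frac1q\sum_{j\in T}\ \sum_{s>|z_j|/2}\frac{|z_j|^2}{s^2}\le\frac{16k}{3q}.$$
Apply Markov's inequality with factor $4$ to these two quantities, and use $\|\Phi z\|^2\le k$. We can then fix an outcome satisfying (15) and
$$|R|\le4qk,\qquad\sum_s\|\mathbf v_s\|^2\le50k/q.\tag{16}$$
Put $T_s=R\cup\{j:|z_j|\ge2s\}$. Outside $T_s$ we have $w^s_j=z_j$. By (14) and (15), it follows that
$$\mathbf v_s\in V_{T_s},\qquad|\langle\mathbf v_s,\mathbf g_j\rangle-z_j/s|\le1/4\quad(j\notin T_s).\tag{17}$$

**Step 2: nets.** For each index set $U$, let $\Omega(U)=\{j:\|P_U\mathbf g_j\|^2<\eta\}$. This set is disjoint from $U$. On $V_U$, viewed as a real space, consider the seminorm
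$$\|\mathbf v\|_U=\max_{j\in\Omega(U)}|\langle\mathbf v,\mathbf g_j\rangle|,$$
taken to be zero if $\Omega(U)$ is empty. Its Gaussian mean is at most $C\sqrt{\eta L}$. For each integer $n\ge1$, the ball $\{\mathbf v\in V_U:\eta L\|\mathbf v\|^2\le n\}$ therefore has a $1/8$-net $\mathcal N(U,n)$ of size at most $\exp(Cn)$. We fix these nets independently of $z$.

**Step 3: reconstruction.** Start from $U=R$ and alternate two operations.

**(a)** While some index outside $U\cup\Omega(U)$ has not been queried, query the smallest one. Add it to $U$ if it belongs to $T$, and reject it otherwise.

**(b)** Stop if $U\supset\{j:|z_j|\ge1\}$. Otherwise choose the dyadic $s\ge1$ with $s\le\max_{j\notin U}|z_j|<2s$. Then $T_s\subset U$, so $\mathbf v_s\in V_U$. Put $n=\lceil\eta L\|\mathbf v_s\|^2\rceil$ and choose $\mathbf u\in\mathcal N(U,n)$ with $\|\mathbf u-\mathbf v_s\|_U\le1/8$. Add to $U$, simultaneously, all $j\in\Omega(U)$ with $|\langle\mathbf u,\mathbf g_j\rangle|\ge1/2$.

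In (b), inequality (17) gives
$$|\langle\mathbf u,\mathbf g_j\rangle-z_j/s|\le3/8\qquad(j\in\Omega(U)).$$
Hence only elements of $T$ are added, and $U\subset T$ throughout. Every index rejected in (a) consequently belongs to $B$.

When (a) ends, $T\setminus U\subset\Omega(U)$. Operation (b) thus adds every remaining $j$ with $|z_j|\ge s$. The scale $s$ strictly decreases, and the procedure ends with a set $U$ as required.

At least one such $j$ exists each time (b) adds indices. For this $j$,
$$3/4\le|\langle\mathbf v_s,P_U\mathbf g_j\rangle|\le\sqrt\eta\,\|\mathbf v_s\|.$$
Therefore $n\le2\eta L\|\mathbf v_s\|^2$. By (16), the integers $n$ used during the whole procedure have sum at most $100\epsilon k$.

**Step 4: counting.** The final $U$ is determined by the following record.

- The set $R$. There are at most $(p+1)^{4qk}\le\exp(8\epsilon k)$ possibilities.
- The positions of the rejections in the sequence of queries. There are at most $2k$ queries and $8\epsilon^2k$ rejections, giving at most $(1/\epsilon^2)^{8\epsilon^2k}\le\exp(C\epsilon k)$ possibilities.
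- The sequence of positive integers $n$. There are at most $2^{100\epsilon k}$ possibilities.
- The position of each $\mathbf u$ in its net. There are at most $\exp(C\epsilon k)$ possibilities in total.

Indeed, one replays (a) and (b) from this record, stopping at (b) when the list of net points is exhausted. Neither $z$ nor the scales $s$ are needed. Let $\mathcal U_k$ consist of the final sets obtained from all $z$ satisfying (14). ∎

## 5. ESTIMATES ON TYPICAL SUPPORTS

Define $\mathcal T_M$ to be the family of $M$-element sets $S$ such that
$$|S\cap U|\le t_k:=k\big(8M/p+(C_1+4)\epsilon_k\big)\tag{18}$$
for all $k$ with $\epsilon_k\le\epsilon_0$ and all $U\in\mathcal U_k$.

**Lemma 4.** *A uniformly random $M$-element set is typical with probability at least $1-\exp(-\mu^{-3/4})$.*

*Proof.* For $|U|\le k$ and $t=\lceil t_k\rceil\ge8kM/p$,
$$\mathbb P(|S\cap U|\ge t)\le\binom kt(M/p)^t\le\exp(-t).$$
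Thus (18) fails for a given $k$ with probability at most $\exp(-4\epsilon_kk)$. Only $1/(2\mu)<k\le p$ matters. For these $k$,
$$\epsilon_kk\ge\frac{L^2}{4\epsilon_k^3}\ge L,\qquad3\epsilon_kk=3k^{5/4}\sqrt{\mu L}\ge\mu^{-3/4}.$$
Summing over $k$ proves the lemma. ∎

**Proposition 4.** *Assume (4), with $c_0$ small enough. For every $S\in\mathcal T_M$, every $h$ and every $\theta>0$,*
$$\|h_S\|_{[\theta]}\le\tfrac16\|h\|_{[\theta]}+28\sqrt M\,\|\Phi h\|.\tag{19}$$

*Proof.* Assume $W=\|h\|_{[\theta]}>0$, and put $n(s)=|\{j\in S:|h_j|\ge s\}|$. Then
$$\|h_S\|_{[\theta]}=\int_0^\theta n(s)\,ds.$$
For $s\le\theta$ we have $n(s)\le\min\{M,W/s\}$. Hence the values $s>W$ contribute nothing, and the values $s\le W/(12M)$ contribute at most $W/12$.

Fix any remaining $s\le\theta$, and set
$$m=W/s\in[1,12M],\qquad D=\Delta^2/s^2,\qquad\rho=\rho(m)=\sqrt{M/p}+(m\mu^2L^2)^{1/9}.$$
Since $M/p\le M\mu^2\le c_0/L^2$, we may assume $\rho\le1$ and $5\rho^2\le\epsilon_0$. We claim that
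$$n(s)\le192D+C_2\rho m,\tag{20}$$
where $C_2$ depends only on $C_1$. This is clear if $D\ge m$, so let $D<m$.

First we sparsify $h/s$ by random rounding, a form of Maurey's argument (compare [18]). Keep the entries of modulus at least $\rho$. Independently replace each other nonzero entry $\zeta$ by $\rho\zeta/|\zeta|$ with probability $|\zeta|/\rho$, and by zero otherwise. The resulting vector $\tilde h$ has mean $h/s$, and
$$\mathbb E\|\tilde h\|_0\le m/\rho,\qquad\mathbb E\|\Phi\tilde h\|^2\le D+\rho m.$$
By Markov's inequality, some outcome satisfies $\|\tilde h\|_0\le3m/\rho$ and $\|\Phi\tilde h\|^2\le3(D+\rho m)$.

Next we apply Matching Pursuit [19], starting from $z=\tilde h$. While some $|(Gz)_j|$ exceeds $1/8$, subtract $(Gz)_j$ from $z_j$. Each step lowers $\|\Phi z\|^2$ by more than $1/64$. There are therefore at most $192(D+\rho m)\le384m$ steps.

The final $z$ satisfies (14) with $k=\lfloor400m/\rho\rfloor$. Moreover,
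$$\epsilon_k^4\le400m\mu^2L^2/\rho\le400\rho^8,$$
so $\epsilon_k\le5\rho^2\le\epsilon_0$. Let $U$ be given by Proposition 3. Every index with $|h_j|\ge s$ either was modified by Matching Pursuit or belongs to $U$. By (18),
$$n(s)\le192(D+\rho m)+\frac{400m}\rho\big(8\rho^2+5(C_1+4)\rho^2\big),$$
which proves (20).

Finally, integrate (20), using $n(s)\le M$ and the substitution $s=W/m$:
$$\|h_S\|_{[\theta]}\le\frac W{12}+\int_0^\infty\min\Big\{M,\frac{192\Delta^2}{s^2}\Big\}ds+C_2W\int_1^{12M}\rho(m)\frac{dm}m.$$
The first integral equals $2\sqrt{192M}\,\Delta\le28\sqrt M\,\Delta$. For small $c_0$ we have $12M\le p$, so the second is at most $\sqrt{c_0}+9(12c_0)^{1/9}$. Choose $c_0$ to make this at most $1/(12C_2)$. ∎

## 6. PROOF OF THE MAIN RESULTS

### 6.1. Proof of Theorem 1

Lemma 4 gives the size of $\mathcal T_M$. Let $x'$ be a competitor and $h=x'-x$.

Suppose first that $M\le1/(8\mu)$. By [1, Lemma 1 and Eq. (28)], the $M$ largest entries of $h$ carry at least half of $\|h\|_1$. Thus $\|h\|_1\le2\sqrt M\|h\|_2$, and (10) gives $\|h\|_2\le\Delta+\|h\|_2/\sqrt2$. Hence $\|h\|_1\le7\sqrt M\,\Delta$, and Lemma 2 applies.

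Otherwise, let $S\in\mathcal T_M$ contain the support of $x$. Lemma 1 and Proposition 4 give some $\theta\ge a$ with
$$\|h\|_{[\theta]}\le3\|h_S\|_{[\theta]}\le\tfrac12\|h\|_{[\theta]}+84\sqrt M\,\Delta.$$
This implies (13), and Lemma 2 concludes the proof. ∎

### 6.2. Proof of Theorem 2

Put $h=x'-x$, $z=h_{S^c}$ and $u=\|h_S\|_2$. By (11),
$$\|z\|_\tau\le\|h_S\|_\tau\le M^{1/\tau-1/2}u,\qquad\|z\|_{[a]}\le a^{1-\tau}\|z\|_\tau^\tau\le\|h_S\|_1.$$
The second chain gives $\|h\|_{[a]}\le2\sqrt M\,u$. Since (9) implies $M\mu^2\le1$, Lemma 2 shows that it suffices to prove $u\le3\Delta$.

Set
$$\alpha=\frac\tau{2-\tau},\qquad K=(16M\mu)^{1/\alpha}\ge16,\qquad Z=\max\{\|z\|_2,\sqrt K\,u\}.$$
Hölder's inequality gives
$$\|z\|_1\le\|z\|_2^{1-\alpha}\|z\|_\tau^\alpha\le\sqrt M\,\|z\|_2^{1-\alpha}u^\alpha\le\frac Z{4\sqrt\mu}.$$
Expanding the square and using (9),
$$\|\Phi_S^*\Phi z\|_2^2\le M\mu^2\|z\|_2^2+\nu(S)\|z\|_1^2\le\frac{Z^2}{16K}.$$
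Now $h_S=G_S^{-1}\Phi_S^*(\Phi h-\Phi z)$ and $\|G_S-I\|\le1/2$. Hence
$$\sqrt K\,u\le\sqrt{2K}\,\Delta+Z/2.$$
Applying (10) to $z$ also gives
$$\|z\|_2\le\Delta+\sqrt{3/2}\,u+Z/4\le\Delta+3Z/4.$$
One of these two left-hand sides equals $Z$. In either case $Z\le2\sqrt{2K}\,\Delta$, so $u\le3\Delta$. ∎

### 6.3. Proof of Propositions 1 and 2

For Proposition 1, let $h=\hat x-x^0$. Minimality gives $\|h\|_1\le2\|h_S\|_1$. Inequality (19) with large $\theta$ then gives $\|h\|_1\le84\sqrt M\,\Delta$. Since $\|Gh\|_\infty\le2\sigma$, we have $\Delta^2\le2\sigma\|h\|_1$. Thus $\|h\|_1\le2\cdot84^2M\sigma$, and (10) gives the claim. ∎

For Proposition 2, draw $S$ uniformly. We use the conditioning theorem for random subdictionaries, due to Tropp, in the form given by [20, Theorem 14.1]: if $\mu L$ and $M\|\Phi\|^2L/p$ are below an absolute constant, then $\|G_S-I\|\le1/2$ with probability at least $1-1/p$. Both hypotheses follow from (4), because $\|\Phi\|^2/p=1/N\le2\mu^2$.

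For $j\ne l$ let
$$X_{jl}=\sum_{i\in S\setminus\{j,l\}}G_{ji}G_{il}.$$
Tightness gives $G^2=(p/N)G$, so
$$|\mathbb EX_{jl}|=\frac Mp\Big|\frac pN-2\Big||G_{jl}|\le\frac{M\mu}N\le2M\mu^3.$$
Each summand has modulus at most $\mu^2$. By Hoeffding's inequality for sampling without replacement,
$$\mathbb P\big(|X_{jl}-\mathbb EX_{jl}|>4\mu^2\sqrt{ML}\big)\le4p^{-4}.$$
Thus, except with probability $2/p^2$,
$$M\mu^2+\nu(S)/\mu\le3M\mu^2+4\mu\sqrt{ML}\le7\mu\sqrt{ML}.$$
The second condition in (9) then holds whenever
$$M\le(16\mu)^{-4/(4-\tau)}(49L)^{-\tau/(4-\tau)}.$$
This follows from the hypothesis, since $16^{4/3}49^{1/3}<150$. ∎

### 6.4. Sharpness of Theorem 1

Take the Dirac–Fourier dictionary with $N=b^2$, so that $\mu=1/b$. The Dirac comb gives a null vector $v$ with $b$ entries of modulus one in each basis, and no other nonzero entries.

**Exceptional supports and the range.** The two halves of $v$ give different, equally sparse representations of one signal. Some supports must therefore be excluded at $M=1/\mu$. For $M>\mu^{-2}=N$, every vector with $M$ nonzero entries has a sparser exact representation. Hence (4) is optimal up to a factor of order $\log^2p$.

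For the other two claims, let $S$ be *any* set of size $M\ge2b$. By averaging over signs, choose $x$ with entries $\pm a$ on $S$ and $\|\Phi x\|\le a\sqrt M$. For $0<t\le1$ put
$$\mathbf y=(1-t)\Phi x,\qquad x'=(1-t)x+\beta v.$$
Then $\|\mathbf e\|\le ta\sqrt M$, and $x'$ represents $\mathbf y$ exactly.

**Condition (5).** Take $f(s)=\min\{s,a\}$ and $t=2b/M$. For every $\beta$,
$$\|x'\|_f\le(1-t)Ma+2ba=\|x\|_f.$$
The competitors are unbounded, although $\mu\sqrt M\|\mathbf e\|\le2a$.

**The factor in (7).** Take $f(s)=s$, $t$ arbitrarily small, and $\beta=\pm tMa/(2b)$. Both signs give competitors. By the parallelogram law, one of them satisfies
$$\|x'-x\|_2\ge|\beta|\sqrt{2b}\ge\sqrt{M\mu/2}\;r(\mathbf e).$$

## 7. DISCUSSION AND CONCLUSION

After a small fraction of the supports is excluded, a small residual guarantees near optimality for every admissible sparsity measure almost up to $\mu^{-2}$ terms. For $\ell^\tau$ with $\tau>0$, a polynomial improvement over $1/\mu$ can be certified on the observed support alone.

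Our constants are large, so the bounds of [1] remain preferable for small $M$. They also cover some dictionaries for which coherence is too crude a description. We leave open whether $\log^2p$ can be reduced in (4), and whether the $\ell^0$ conclusion can be certified efficiently throughout this range without a signal model.

## A. APPENDIX: PROOF OF LEMMA 1

An admissible $f$ is positive on $(0,\infty)$. Put $\psi(t)=\min\{f(t),tf(a)/a\}$. This function is admissible, linear on $[0,a]$, and equal to $f$ on $[a,\infty)$. For $u\ge a$ and $t\ge0$,
$$f(u)-f((u-t)_+)\le\psi(t).$$
Indeed, if $t\ge u$, then $f(u)\le f(t)=\psi(t)$. If $t<u$, then $f(u-t)\ge(u-t)f(u)/u$, so the difference is at most $tf(u)/u\le\psi(t)$.

With $I=\operatorname{supp}x$, it follows that
$$\sum_{j\notin I}f(|h_j|)\le\sum_{j\in I}\big(f(|x_j|)-f(|x_j+h_j|)\big)\le\sum_{j\in I}\psi(|h_j|).$$
Enlarging $I$ to $S$ gives (11).

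For the second claim we use a standard device from interpolation theory. Let $\hat\psi$ be the least concave majorant of $\psi$ on $[0,\infty)$. Since $\psi(u)\le\psi(t)(1+u/t)$ for all $u\ge0$ and $t>0$, we have $\psi\le\hat\psi\le2\psi$. Also $\hat\psi(t)\le tf(a)/a$, with equality on $[0,a]$.

The right derivative of $\hat\psi$ is nonnegative, nonincreasing, and constant on $[0,a)$. Hence, for $b>\max\{a,\|h\|_\infty\}$, there is a nonzero finite positive measure $\omega$ on $[a,b]$ such that
$$\hat\psi(t)=\int\min\{t,\theta\}\,d\omega(\theta)\qquad(0\le t\le b).$$
By (11) and $\psi\le f$,
$$\int\big(\|h_{S^c}\|_{[\theta]}-2\|h_S\|_{[\theta]}\big)d\omega(\theta)\le2\|h_{S^c}\|_\psi-2\|h_S\|_\psi\le0.$$
The integrand is therefore nonpositive for some $\theta\ge a$. ∎

## B. REFERENCES

[1] R. Gribonval, R. M. Figueras i Ventura and P. Vandergheynst, "A simple test to check the optimality of a sparse signal approximation," *Signal Processing*, vol. 86, pp. 496–510, 2006.

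[2] R. Gribonval and M. Nielsen, "Highly sparse representations from dictionaries are unique and independent of the sparseness measure," *Appl. Comput. Harmon. Anal.*, vol. 22, 2007.

[3] M. Babaie-Zadeh and C. Jutten, "On the stable recovery of the sparsest overcomplete representations in presence of noise," arXiv:1006.0304, 2010.

[4] R. Saab and Ö. Yılmaz, "Sparse recovery by non-convex optimization – instance optimality," arXiv:0809.0745, 2008.

[5] C.-H. Zhang and T. Zhang, "A general theory of concave regularization for high-dimensional sparse estimation problems," *Statist. Sci.*, vol. 27, 2012.

[6] M. Carlsson, D. Gerosa and C. Olsson, "An unbiased approach to compressed sensing," *Inverse Problems*, vol. 36, 2020.

[7] C. Kümmerle and D. G. Mixon, "Explicit restricted isometries with $k=m^{2/3-o(1)}$," arXiv:2611.14475, 2026.

[8] E. J. Candès and J. Romberg, "Quantitative robust uncertainty principles and optimally sparse decompositions," *Found. Comput. Math.*, vol. 6, 2006.

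[9] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, 2008.

[10] J. A. Tropp, "The sparsity gap: Uncertainty principles proportional to dimension," arXiv:1003.0415, 2010.

[11] E. J. Candès and Y. Plan, "Near-ideal model selection by $\ell_1$ minimization," *Ann. Statist.*, vol. 37, 2009.

[12] Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu, "A linear sparsity guarantee on random supports for subsampled unitary matrices," arXiv:2612.01557, 2026.

[13] E. J. Candès and T. Tao, "The Dantzig selector: Statistical estimation when $p$ is much larger than $n$," *Ann. Statist.*, vol. 35, 2007.

[14] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inform. Theory*, vol. 50, 2004.

[15] D. Saxton and A. Thomason, "Hypergraph containers," *Invent. Math.*, vol. 201, 2015.

[16] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

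[17] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[18] R. I. Oliveira, "The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties," arXiv:1312.2903, 2013.

[19] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. Signal Process.*, vol. 41, 1993.

[20] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.
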